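# Dimensionality Reduction for Online Learning over an Unbounded Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections let an online learner work in a low dimension. However, the dimension grows with the length of the stream, and the guarantee is lost when the data depend on earlier projections. We ask whether the dimension can depend only on the number $n$ of points that the learner holds at one time.

For inner products and margins it can. We construct a deterministic wrapper that assigns each arriving point a permanent image, while an adversary who sees everything inserts and deletes points forever. For any fixed accuracy, the dimension is $\log n$ times a function of $\log^* n$ that grows more slowly than every iterated logarithm. Dimension $\Omega(\log n)$ is needed even for a fixed set. For relative distances the answer is the opposite: any finite distortion requires dimension at least $(n-1)/2$.

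## 1 Introduction

Gilad-Bachrach [1] proposed to wrap an online learner with a dimensionality reduction performed on the fly. His wrapper uses random projections [2,3], and preserves a margin $\gamma$ for $T$ rounds in dimension $O(\gamma^{-2}\log T)$. The analysis assumes that the data are independent of the projection. When the stream outgrows the projection, a larger one is drawn and the learner is restarted.

Neither restriction can be removed by choosing a better projection. An adversary who sees the images of $d+1$ orthonormal vectors under a linear map into $\mathbb R^d$ can present a vector in its kernel. A long enough stream comes close to the kernel without seeing anything. Adaptive attacks succeed even when only estimates derived from the images are revealed [4,5].

Many learners, however, hold few points at a time, for example a sliding window or a budget of support vectors. Only the geometry of these *live* points matters to them. We therefore allow the wrapper to be nonlinear and to have a memory, and we bound only the number $n$ of live points. The stream is infinite and adaptive, and an image can never be revised.

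We prove that all inner products between live points can be preserved to within $\epsilon$, deterministically, in dimension

$$\log n\cdot\exp\big((2^{\ell}/\epsilon)^{O(\ell)}\big),\qquad \ell=\log^* n .$$

Here $\log^*n$ is the number of logarithms needed to bring $n$ down to 1. For fixed $\epsilon$ the bound is $o(\log n\cdot\log\log\cdots\log n)$, however many logarithms are taken. We also prove that the distance form of the Johnson–Lindenstrauss lemma has no analogue in this model.

Online embeddings were studied by Indyk et al. [6], and against adaptive adversaries by Newman and Rabinovich [7], for general metrics and without deletions. The closest results on Euclidean dimension reduction are nonlinear extension theorems. Terminal embeddings [8,9] preserve the relation of any new point to a fixed set, but not the relations among new points. The outer extensions of Mahabadi et al. [8] preserve both, but multiply the distortion by a constant in each round. We know of no published sublinear bound for our model.

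Several ideas are borrowed. Our recursion replaces a time by a level in a tree of times, as in deterministic coin tossing [10] and private interior point algorithms [11]. Spreading a nonlinearity over many thresholds is in the spirit of Kalton and Peck [12]. The optimization in Lemma 1 is an elastic net [13]. The lower bound uses the maximal stretch argument of nonlinear Banach space theory [14,15].

## 2 Live Points and Random Projections

Let $H$ be a real Hilbert space with unit ball $B$. All constants in $O(\cdot)$ are absolute.

**Definition 1.** *A **wrapper** of capacity $n$ and dimension $d$ is a deterministic algorithm that receives an unbounded sequence of insertions and deletions of points of $H$. A point is **live** from its insertion to its deletion, and at most $n$ points are live at once. When $x$ is inserted, the wrapper outputs an image $\hat x\in\mathbb R^d$, which never changes.*

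Our guarantees hold for every sequence, so they hold against an adversary who knows the state of the wrapper.

**Theorem 1.** *Let $n\ge2$, $0<\epsilon\le1/2$ and $\ell=\log^*n$. There is a wrapper of capacity $n$ and dimension*

$$d\le\log n\cdot\exp\big((2^{\ell}/\epsilon)^{O(\ell)}\big)$$

*such that, for inputs in $B$, any two simultaneously live points $x,x'$ (possibly the same point) satisfy $|\hat x\cdot\hat x'-x\cdot x'|\le\epsilon$.*

For $\epsilon\le1/4$, a packing argument shows that $n$ orthonormal vectors already require dimension $\Omega(\log n)$.

**Theorem 2.** *Let $D<\infty$. Suppose that a wrapper of capacity $n$ and dimension $d$, on inputs in $\mathbb R^{d+1}$, guarantees*

$$\|x-x'\|\le\|\hat x-\hat x'\|\le D\|x-x'\|$$

*for all simultaneously live points. Then $d\ge(n-1)/2$.*

Dimension $n-1$ suffices to preserve distances exactly, so Theorem 2 is tight to within a factor of two. Its proof is in Appendix A.

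Random projections enter the proof of Theorem 1 only through a standard estimate (see [3]). Let $G$ have $d$ rows and independent $N(0,1/d)$ entries. For fixed $z,z'\in B$, $\|y\|\le2$ and $0<t<1$, each of the events

$$|Gz\cdot Gz'-z\cdot z'|>t,\qquad |Gz\cdot y|>t \tag{1}$$

has probability at most $4e^{-\Omega(dt^2)}$.

## 3 Splitting a Vector along a Chain

A projection chosen for a given finite set is accurate on the convex hull of that set, whatever the adversary does later. We therefore split each point into a few parts. Each part lies in a bounded multiple of a hull known at some time, and is projected by a map chosen for that hull. The difficulty is to split different points consistently.

A *body* is a nonempty closed convex symmetric subset $K$ of $B$. We write $h_K(g)=\sup_{z\in K}z\cdot g$, $K^\circ=\{g:h_K(g)\le1\}$, and $\|\cdot\|_K$ for the gauge of $K$. The *energy* of a family of vectors is the sum of their squared norms.

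Let $\mathcal C$ be a finite ordered set, whose elements are called *cuts*. Its first cut is the *bottom* and its last is the *top*. We consider intervals $[a,b]$ with $a\le b$. A *cell* is an interval between two consecutive cuts. An interval is *long* if it contains at least two cells.

**Definition 2.** *A **chain** is an increasing family of bodies $(K_c)_{c\in\mathcal C}$, equal to $\{0\}$ at the bottom and to $B$ at the top. A **certificate** $F$ is a finite list of **members** $(c,z)$, with $z\in B$, and **tests** $(c,g)$, with $g\in H$. It is **true** for a chain if $z\in K_c$ for every member and $g\in K_c^\circ$ for every test. Let $\kappa(F)$ be the maximum of 1 and of $|z\cdot g|$ over members $(c,z)$ and tests $(c',g)$ with $c\le c'$.*

A true certificate has $\kappa=1$. Certificates allow us to compare computations that were made on different chains.

**Definition 3.** *An $(\eta,\tau,R)$-**splitter** for $\mathcal C$ assigns to every chain and every $x\in B$ a true certificate $F$ and a family of **parts** $\Phi_\sigma\in H$. Each label $\sigma$ includes an interval $[a_\sigma,b_\sigma]$. We require:*

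*(a) $F$ has at most $R$ entries, each of norm at most $R$. At most $R$ parts are nonzero, and for each of them $(b_\sigma,\Phi_\sigma/R)$ is a member.*

*(b) $\sum_\sigma h_{K_{a_\sigma}}(\Phi_\sigma)^2\le\tau^2$.*

*(c) For every cell, the parts whose interval is long and contains that cell have energy at most $\tau^2$.*

*(d) The outputs for any two vectors, on any two chains, satisfy*

$$\Big|\sum_\sigma\Phi_\sigma\cdot\Phi'_\sigma-x\cdot x'\Big|\le\eta\,\kappa(F\cup F').$$

The wrapper uses (a) and (d). Conditions (b) and (c) make the induction possible.

We build splitters with three lemmas, proved in Appendix A. The first turns a decomposition of a vector as a sum into one that preserves inner products. The summands may be very large and nearly cancel.

**Lemma 1.** *Let $0<\eta\le1/2$ and $C\ge1/\eta$. There are a number $S=C^{O(1/\eta^2)}$ and a rule with the following properties. The input is $r\le4$ bodies $N_1,\dots,N_r$ and a vector $v$ with $\|v\|\le2$. For each $q\le r$ the rule returns*

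- *vectors $\phi_{p,q}\in SN_q$, where $p$ ranges over a fixed set of size at most $S$;*
- *sets $U_q\subset N_q$ and $V_q\subset N_q^\circ\cap SB$, each of size at most $S$.*

*The energy of $\phi$ is $O(\|v\|^2)$. Let primes denote a second input with the same $r$. Suppose that $v'$ is within $\beta'$ of $C(N'_1+\dots+N'_r)$, and that $\kappa\ge1$ bounds $|u\cdot g|$ on every $U_q\times V'_q$ and $U'_q\times V_q$. Then*

$$|\phi\cdot\phi'-v\cdot v'|\le O(\kappa\eta)(\|v\|^2+\|v'\|^2)+\|v\|(\beta'+3/C).$$

The second lemma shortens the chain, and also allows the set of cuts to change. An *$L$-coloring* gives each cut other than the bottom a color in $\{1,\dots,L\}$, so that any two cuts of the same color have a cut of larger color between them. Given a certificate $F$, a *successor* of a colored set is an $L$-colored set obtained by deleting cuts that do not occur in $F$ and appending new cuts above the top. The bottom is never deleted, and surviving cuts keep their colors.

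**Lemma 2.** *There are constants $c_0,C_0>0$ with the following property. Let $0<\tau\le\eta\le c_0$ and $\tau'=\eta\tau^3 2^{-\lceil1/\eta\rceil}$. Suppose that a set with $L+1$ cells has an $(\eta,\tau',R')$-splitter, $R'\ge1$. Then all $L$-colored sets have $(C_0\eta,\tau,R)$-splitters, where*

$$R=(R'/\tau')^{C_0/\eta^2}.$$

*Moreover, (d) holds between an output $(\Phi,F)$ on a colored set and any output on a successor of that set.*

A set with $k$ cells has a coloring with $1+\lfloor\log_2k\rfloor$ colors. Lemma 2 can therefore be iterated.

**Lemma 3.** *Let $L\ge2$, $0<\epsilon\le1/2$ and $\ell=\log^*L$. The $L$-colored sets have $(\epsilon/2,\epsilon/2,R)$-splitters with $R\le\exp((2^\ell/\epsilon)^{O(\ell)})$, for which (d) also holds across successors.*

## 4 The Wrapper

Let $L=n^2$ and take the splitters of Lemma 3. If $R>n$, Theorem 1 is trivial, because inner products can be maintained exactly in $\mathbb R^n$. We therefore assume that $R\le n$.

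The wrapper stores a colored set of cuts, initially just the bottom. It also stores the parts and the certificate of every live point. Let $K_c$ be the symmetric convex hull of $0$ and all stored members at cuts $c'\le c$.

A label is *in use* if some live point has a nonzero part with that label. For each such label the wrapper stores a linear map $G_\sigma$ into $\mathbb R^d$. These maps satisfy

$$\big|G_\sigma z\cdot G_{\sigma'}z'-\mathbf 1_{\sigma=\sigma'}\,z\cdot z'\big|\le\frac{\epsilon}{2R^4}\qquad(z\in K_{b_\sigma},\ z'\in K_{b_{\sigma'}}). \tag{2}$$

**Algorithm 1** The wrapper

1. **To insert** $x$:
   - (a) Append a new top cut $s$, with a color that no current cut has.
   - (b) Run the splitter on $x$, using the bodies $K_c$ for $c<s$ and the body $B$ at $s$. Store its output $(\Phi,F)$. From now on, $K_s$ is the hull defined above.
   - (c) For each label that has just come into use, choose $G_\sigma$ so that (2) holds.
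   - (d) Output $\hat x=\sum_\sigma G_\sigma\Phi_\sigma$.
2. **To delete** $x$:
   - (a) Erase its parts and its certificate.
   - (b) Erase the maps that are no longer in use, and every cut other than the bottom that occurs in no stored certificate.

Before an insertion there are at most $(n-1)R<L$ colored cuts, so step 1(a) is always possible. Colors are reused, but cuts are not.

**Lemma 4.** *The union of the stored certificates always has $\kappa=1$. Step 1(c) is always possible for some $d=O(R^8\epsilon^{-2}\log n)$.*

Lemma 4 is proved in Appendix A. We can now prove the main theorem.

*Proof (of Theorem 1).* Let $x$ and $x'$ be live together, with $x$ inserted no later than $x'$. The cuts that occur in the certificate of $x$ were kept until $x'$ arrived. Hence $x'$ was split on a successor of the set used for $x$. By Lemmas 3 and 4,

$$\Big|\sum_\sigma\Phi_\sigma\cdot\Phi'_\sigma-x\cdot x'\Big|\le\epsilon/2 .$$

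Each point has at most $R$ nonzero parts. By (a), each of them lies in $RK_{b_\sigma}$ for as long as the point is live. So (2) gives

$$\Big|\hat x\cdot\hat x'-\sum_\sigma\Phi_\sigma\cdot\Phi'_\sigma\Big|\le R^2\cdot R^2\cdot\frac{\epsilon}{2R^4}=\epsilon/2 .$$

The bound on $d$ follows from Lemmas 3 and 4, since $\log^*(n^2)=O(\log^*n)$. □

## 5 Discussion

Theorem 1 preserves all large margin dichotomies of the live points at once. Let the inputs be unit vectors and take $\epsilon=\gamma^2/2$. A labeling $(y_i)$ has margin at least $\gamma$ exactly when every convex combination of the vectors $y_ix_i$ has norm at least $\gamma$. The wrapper changes the squared norm of such a combination by at most $\epsilon$. Hence the normalized images have margin at least $\gamma/2$.

For example, let the live points be the last $n$ examples. Start the Bayes Point Machine on the images at the beginning of any window that is separable with margin $\gamma$. By [1, Theorem 3], it makes $O(d\ln(4/\gamma))$ mistakes in that window. This holds for every such window of an infinite adaptive stream, with one fixed representation of each example and no probability of failure.

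The method has limitations. Its dependence on $\epsilon$ is far worse than that of a random projection, and we make no claim about running time. The wrapper stores $O(nR)$ vectors of $H$, so it reduces the dimension seen by the learner but not the total memory. We have not shown that the factor depending on $\log^*n$ is necessary. Whether $O(\log n)$ dimensions suffice for each fixed $\epsilon$ remains open.

## A Supplementary Material

### Proof of Lemma 1

Let $\lambda_k=C^{-4}(1+\eta)^k$ for $0\le k\le P$, where $P$ is the first index with $\lambda_P\ge\eta^{-2}$. Let $m=\lceil(P+1)/\eta\rceil$ and $\delta_i=C^{-3}2^{-i}$. Put $N=N_1\times\dots\times N_r$, and write $\bar u$ for the sum of the components of $u\in H^r$. For $0\le k\le P$ and $1\le i\le m$, let $u_{k,i}$ minimize

$$\|v-\bar u\|^2+\lambda_k\|u\|^2+2\delta_i\|u\|_N . \tag{3}$$

Define

$$e_{k,i}=v-\bar u_{k,i},\qquad \zeta_{k,i}=(e_{k,i},\dots,e_{k,i})-\lambda_ku_{k,i},\qquad \gamma_{k,i}=\delta_i\|u_{k,i}\|_N .$$

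By optimality, $\zeta_{k,i}/\delta_i$ is a subgradient of $\|\cdot\|_N$ at $u_{k,i}$, so its $q$-th component lies in $N_q^\circ$. These components form $V_q$. The $q$-th components of the nonzero vectors $u_{k,i}/\|u_{k,i}\|_N$ form $U_q$. The output is

$$\phi_{(k,i)}=\sqrt{\eta\lambda_k/m}\;u_{k,i}\qquad(k<P).$$

The minimum of (3) lies in $[0,\|v\|^2]$, and halving $\delta_i$ lowers it by at least $\gamma_{k,i}$. Therefore

$$\sum_i\gamma_{k,i}\le\|v\|^2 . \tag{4}$$

Since $m=O(\eta^{-2}\log C)$, all the required counts, gauges and norms are at most $C^{O(1/\eta^2)}$.

Now compare two inputs. Fix $i$ and drop it from the notation. We have

$$v\cdot e'_l-e_k\cdot v'=\bar u_k\cdot e'_l-e_k\cdot\bar u'_l=(\lambda_l-\lambda_k)\,u_k\cdot u'_l+u_k\cdot\zeta'_l-\zeta_k\cdot u'_l .$$

The last two terms have absolute value at most $4\kappa\gamma_k$ and $4\kappa\gamma'_l$. Subtract the case $l=k$ from the case $l=k+1$, and sum over $k<P$:

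$$v\cdot(e'_P-e'_0)=\sum_{k<P}\eta\lambda_k\,u_k\cdot u'_{k+1}+O\Big(\kappa\sum_{k\le P}(\gamma_k+\gamma'_k)\Big). \tag{5}$$

By (4), the error term averages over $i$ to $O(\kappa\eta)(\|v\|^2+\|v'\|^2)$.

Let $\Delta=u'_{k+1}-u'_k$. Subgradients are monotone, so

$$0\le(\zeta'_{k+1}-\zeta'_k)\cdot\Delta=-\|\bar\Delta\|^2-\lambda_{k+1}\|\Delta\|^2-\eta\lambda_k\,u'_k\cdot\Delta .$$

Hence $\|\Delta\|\le\eta\|u'_k\|$. The average over $i$ of the main sum in (5) is therefore within $\eta\|\phi\|\|\phi'\|$ of $\phi\cdot\phi'$. Taking the two inputs equal, so that $\kappa=1$, and using $\|e_k\|\le\|v\|$, we get $\|\phi\|=O(\|v\|)$.

It remains to evaluate the left side of (5). At the upper end, $\|v'-e'_P\|\le2\|u'_P\|\le2\eta\|v'\|$. At the lower end, substitute in (3) a vector $u\in CN'$ with $\|v'-\bar u\|\le\beta'$. This gives $\|e'_0\|^2\le\beta'^2+5/C^2$, and the lemma follows. □

### Proof of Lemma 2

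Set

$$M=\lceil1/\eta\rceil,\qquad \alpha_\omega=\tau^32^{-\omega}\quad(1\le\omega\le M),\qquad \alpha=\alpha_M,$$

so that $\tau'=\alpha\eta$. Let $Q=\lceil R'/\tau'\rceil$, $\theta=Q^{-10}$ and $C=Q^{20}$. Take $S\ge1$ from Lemma 1, and let $A=(Q^{10}S)^2$.

**Bodies attached to intervals.** For parameters $t\ge0$ and $\delta>0$, put

$$W[a,b]=B\cap(AK_b+tB)\cap\delta K_a^\circ .$$

This body grows with the interval. We call it $Z[a,b]$ when $(t,\delta)=(\theta,\theta/A)$, and $N[a,b]$ when $(t,\delta)=(0,1/A)$.

To *certify* $w\in W[a,b]$, we record a member $(b,z)$ with $\|w-Az\|\le t$, and the test $(a,w/\delta)$.

By the bipolar theorem, every $g\in W[a,b]^\circ$ can be written as

$$g=g_0+z/\delta+g_1,\qquad \|g_0\|\le1,\quad z\in K_a,\quad Ag_1\in K_b^\circ,\quad t\|g_1\|\le1 . \tag{6}$$

No closure is needed, because $B$ and $K_a$ are weakly compact. To *certify* $g$, we record the member $(a,z)$ and the test $(b,Ag_1)$.

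Let $\kappa$ refer to the union of the recorded entries, which may come from different chains. Suppose that $w$ is certified in $W[I]$ and $g$ in $W[I']^\circ$, where $I\subset I'$. The three terms of (6) then give

$$|w\cdot g|\le1+\kappa+(\kappa+1)\le4\kappa . \tag{7}$$

If $w$ and $w'$ are certified in $Z[a,b]$ and $Z[a',b']$, where $b\le a'$, then

$$|w\cdot w'|\le\theta\kappa+\theta\le2\theta\kappa . \tag{8}$$

Within a single chain these bounds hold with $\kappa=1$.

**The construction.** For $0\le j\le L$, the cuts of color greater than $j$ divide $\mathcal C$ into intervals, which we call the *blocks of level $j$*. The blocks of level 0 are the cells, and there is one block of level $L$. A block of level $j\ge1$ consists of one or two blocks of level $j-1$. Define

$$D_{-1}=\{0\},\qquad D_j=\operatorname{conv}\bigcup_{I\text{ of level }j}Z[I].$$

These bodies increase, and $D_L=B$. They form a chain with $L+1$ cells.

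*Step 1.* Run the given splitter, which we call the inner splitter, on $x$ and $(D_j)$. Denote its parts by $v_\nu$, and the interval of $\nu$ by $[j_0,j_1]$.

*Step 2.* Translate its certificate. Entries at level $-1$ can be ignored, since the members there are zero.

A member $(j,z)$ is within $Q^{-3}$ of an average of $Q^6$ vectors, each in $Z[I]$ for some block $I$ of level $j$. This is Maurey's sampling argument [16]. Certify these vectors.

For a test $(j,g)$, merge the blocks of level $j$ greedily, from left to right, into maximal intervals $I$ with $g\in Z[I]^\circ$. Certify $g$ for each of these intervals. There are $O(Q^2)$ of them, for the following reason. The union of two consecutive ones has a vector $w$ in its body $Z$ with $g\cdot w>1$. Summing such vectors over $k$ nonoverlapping unions and using (8) gives $k^2<Q^2(k+2\theta k^2)$, so $k<2Q^2$.

Each nonzero $v_\nu/R'$ is a member at level $j_1$. Group the terms of its average by block and multiply by $R'$. We obtain at most $Q^7$ *pieces* $v_{\nu,I}$ in all, with

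$$v_{\nu,I}\in\rho_{\nu,I}Z[I],\qquad\sum_I\rho_{\nu,I}\le Q,\qquad\Big\|v_\nu-\sum_Iv_{\nu,I}\Big\|\le Q^{-2}. \tag{9}$$

By (8) and (9), the pieces of $\nu$ have energy at most $2\|v_\nu\|^2+O(Q^{-4})$. By the same bounds and (d), all the pieces together have energy at most $1+\eta+O(1/Q)\le2$.

*Step 3.* Let $\mu([a,b])$ be the energy of the pieces whose block has its left endpoint in $[a,b)$. For each $\omega$, call $v_{\nu,I}$ *heavy* if $\mu(I)\ge\alpha_\omega$, and *light* otherwise. Write $I=[a,b]$. Give the piece a list of intervals by the first rule that applies.

- (i) If the piece is light or $j_1=0$, the list is $I$ alone.
- (ii) If $j_1-j_0\le1$, the list is $[a,a],[c,c],[b,b]$. Here $c$ separates the two blocks of level $j_0$ in $I$. If there is only one such block, $c=b$.
- (iii) If $j_0\ge0$ and some block $J=[a',b']\subset I$ of level $j_0$ has $\mu(J)>\mu(I)/2$, the list is $[a,a'],[b',b]$.

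If no rule applies, the piece is discarded for this $\omega$.

*Step 4.* For each $\omega$ and each remaining piece, apply Lemma 1 to the piece and the bodies $N[\cdot]$ of its list. Certify the vectors of $U_q$ and $V_q$. Output $M^{-1/2}\phi_{p,q}$, with a label consisting of $(\nu,a,\omega,p,q)$ and the $q$-th interval of the list.

Add the members required by (a). Finally, add zero members at the top and at the endpoints of all blocks and intervals used above, so that these cuts occur in $F$.

**Properties (a) and (b).** There are at most $Q^9S$ parts. Each lies in $SN[a_\sigma,b_\sigma]$, and hence in both $SAK_{b_\sigma}$ and $(S/A)K_{a_\sigma}^\circ$. The sum in (b) is thus at most $Q^9S^3/A^2\le\tau^2$. The number of entries of $F$ and their norms are at most $A^{O(1)}=Q^{O(1/\eta^2)}$, which gives (a).

**Property (c).** Let $f:\{0,\dots,L\}\to[0,16]$ be nondecreasing and let $0<t\le1$. If $f(j_1)-f(j_0)\ge t$, then $[j_0,j_1]$ contains one of the $O(1/t)$ cells across which $\lfloor f/t\rfloor$ increases. Property (c) of the inner splitter therefore gives

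$$\sum_{\substack{\nu\text{ long},\ j_0\ge0\\ f(j_1)-f(j_0)\ge t}}\ \sum_I\|v_{\nu,I}\|^2=O(\tau'^2/t). \tag{10}$$

Fix $\omega$ and a cell $E$ of $\mathcal C$. The blocks containing $E$ are nested. The light pieces on them therefore have energy at most the value of $\mu$ on the largest light one, which is less than $\tau^3$.

Next consider the pieces under rule (iii) for which $E$ lies in $I$ but not in $J$. Let $f(j)$ be the value of $\mu$ on the block of level $j$ that contains $E$. For these pieces $f(j_1)-f(j_0)\ge\alpha/2$, so by (10) their energy is $O(\tau'^2/\alpha)=O(\tau^3)$.

Lemma 1 increases energy by at most a constant factor. For small $c_0$ we conclude:

$$\text{the parts with }j_1\ge1\text{ whose interval contains }E\text{ have energy at most }\tau^2. \tag{11}$$

This implies (c), since the intervals of the parts with $j_1=0$ are cells.

**The discarded pieces.** Those with $j_0=-1$ come from long intervals containing the first inner cell, so their energy is $O(\tau'^2)$. For the others, use

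$$f(j)=\sum_{I\text{ of level }j}\mu(I)^2 . \tag{12}$$

This function is nondecreasing. A discarded piece is heavy, and no block of level $j_0$ holds more than half of $\mu(I)$. Hence $f(j_1)-f(j_0)\ge\alpha^2/2$. By (10), the discarded pieces have energy $O(\eta^2)$ for each $\omega$.

**The hypothesis of Lemma 1.** For a remaining piece, let $\beta$ be its distance from $C(N_1+\dots+N_r)$, where $N_1,\dots,N_r$ are the bodies of its list. We claim that for each $\omega$,

$$\sum_{\text{pieces}}(\beta+3/C)^2=O(\eta^2). \tag{13}$$

Say that $u$ *fits* $[a,b]$ with error $t\le1/2$ if $\|u\|\le C/4$ and $u$ is within $t$ of both $(CA/2)K_b$ and $(2/A)K_a^\circ$. Such a vector is within $3t$ of $CN[a,b]$. To see this, take $u_1\in(CA/2)K_b$ within $t$ of $u$, and let $u_2$ be its nearest point in $(2/A)K_a^\circ$. Then $\|u_1-u_2\|\le2t$ and $\|u_2\|\le C/2$. By the optimality of $u_2$,

$$(2/A)\,\|u_1-u_2\|_{K_a}=(u_1-u_2)\cdot u_2\le C/2 .$$

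Hence $u_2\in CAK_b$, and so $u_2\in CN[a,b]$.

Let $v=v_{\nu,I}$ with $I=[a,b]$. By (9), $v$ lies in $K_a^\circ/A$ and within $Q\theta$ of $QAK_b$. Under rule (i) it follows that $\beta\le3Q\theta$.

For the other two rules, put $\beta_\nu=h_{D_{j_0}}(v_\nu)+2Q^{-2}$. Property (b) of the inner splitter gives $\sum_\nu\beta_\nu^2=O(\tau'^2)$. If $J=[a',b']\subset I$ is a block of level $j_0$, then (8) and (9) give $h_{Z[J]}(v)\le\beta_\nu$. By (6),

$$v=e_J+p_J+q_J,\qquad\|e_J\|\le\beta_\nu,\quad p_J\in(A/\theta)K_{a'},\quad q_J\in K_{b'}^\circ/A,\quad\|q_J\|\le1/\theta .$$

Solving for $p_J$ shows that it fits $[a,a']$ with error $2\beta_\nu$. Solving for $q_J$ shows that it fits $[b',b]$ with the same error. This gives $\beta=O(\beta_\nu)$ under rule (iii), and under rule (ii) when there is one block.

When there are two blocks $J=[a,c]$ and $J'=[c,b]$, write

$$v-e_{J'}=p_J+(p_{J'}-p_J)+q_{J'} .$$

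The outer terms fit $[a,a]$ and $[b,b]$. The middle term lies in $(2A/\theta)K_c$ and equals $q_J-q_{J'}+e_J-e_{J'}$, so it fits $[c,c]$ with error $2\beta_\nu$. Again $\beta=O(\beta_\nu)$.

Each $\nu$ has at most $2/\alpha$ heavy pieces. The sum in (13) is therefore $O(\tau'^2/\alpha+Q^9\theta^2+Q^7/C^2)=O(\eta^2)$, as claimed.

**Property (d).** Let primes denote a second run, on any chain over a successor $\mathcal C'$ of $\mathcal C$. This includes the case $\mathcal C'=\mathcal C$. Let $s$ be the top of $\mathcal C$ and let $\kappa=\kappa(F\cup F')$.

We first transfer the first run to $\mathcal C'$. A member at $s$ may be copied to any later cut without increasing $\kappa$. So may a test at $s$, because it lies in $B^\circ=B$. Thus whatever the first run certified for an interval stays certified when an endpoint $s$ is moved to a later cut.

All cuts used by the first run survive in $\mathcal C'$. Each block that it uses is therefore a block of the same level in $\mathcal C'$, after moving a right endpoint $s$ if necessary. The value of $\mu$ on that block does not change. Likewise, each partition made in Step 2 for a test at level $j$ becomes a partition of $\mathcal C'$ into unions of blocks of level $j$.

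Now take an inner member of either run, and an inner test of the other at the same or a higher level. Each block used for the member lies in one of the intervals used for the test. By (7), their inner product is at most $4\kappa+Q^{-2}\le5\kappa$ in absolute value. Property (d) of the inner splitter, with (8) and (9), gives

$$\sum_{\nu,I}v_{\nu,I}\cdot v'_{\nu,I}=x\cdot x'+O(\kappa\eta). \tag{14}$$

Only parts that come from the same $(\nu,I,\omega)$ can share a label. Call this triple *matched* if both runs apply the same rule to it, with the same $J$ under rule (iii). The two lists then agree, after moving endpoints equal to $s$. For rule (ii), note that a separating cut of the first run survives. If the first run had none, any separating cut in $\mathcal C'$ is at least $s$.

By (7), Lemma 1 applies to each matched triple, with $4\kappa$ in place of $\kappa$. By (13) and the Cauchy–Schwarz inequality, its errors add up to $O(\kappa\eta)$ for each $\omega$.

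Corresponding parts of a matched triple have equal labels unless an endpoint $s$ was moved. In that case $j_1\ge1$, and the interval in the first run either is $[s,s]$ or contains the last cell of $\mathcal C$. Since the first run has $K_s=B$, (b) and (11) show that these parts have energy at most $2\tau^2$. Omitting their products costs $O(\tau)=O(\eta)$.

An unmatched triple causes an error of $O(\|v_{\nu,I}\|\|v'_{\nu,I}\|/M)$. There are three ways in which a triple can be unmatched.

1. *A piece is discarded.* These pieces have energy $O(\eta^2)$ for each $\omega$, so the total error is $O(\eta)$.

2. *Both runs use rule (iii), with different blocks $J$.* Form the function (12) on $\mathcal C'$, with $\mu+\mu'$ in place of $\mu$. It increases by at least $\alpha^2/2$ between $j_0$ and $j_1$. By (10), the total error is again $O(\eta)$.

3. *One piece is heavy and the other is light.* This happens for at most $1+|\log_2(\mu'(I)/\mu(I))|$ values of $\omega$. For $k\ge0$, consider the blocks with $\mu'(I)\ge2^k\mu(I)$. The maximal ones do not overlap, so the pieces of the first run on all these blocks have energy at most $2^{1-k}$. By Cauchy–Schwarz, the sum of $\|v_{\nu,I}\|\|v'_{\nu,I}\|$ over them is at most $2^{1-k/2}$. The same holds with the runs exchanged. Summing over $k$ bounds the total error by $O(1/M)=O(\eta)$.

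Together with (14), these estimates prove (d), also across successors. □

### Proof of Lemma 3

We begin with a set of at most four cells. Apply Lemma 1 with $C=1/\eta$, and define $N[a,b]$ as above with $A=2S^2/\tau$. For a cut $c$ below the top, let $q_c$ be the nearest point to $x$ in $K_c^\circ/A$. At the top, let $q_c=0$. Then $q_c=x$ at the bottom. Also $x-q_c\in AK_c$ for all $c$, since below the top its gauge equals $A(x-q_c)\cdot q_c$.

It follows that $q_a-q_b\in2N[a,b]$ for every cell $[a,b]$. These vectors sum to $x$. Apply Lemma 1 to $x$ and the bodies of the cells, certify $U_q$ and $V_q$, and add the members required by (a). Here $\beta=0$, and no interval is long. By (7), this is an $(O(\eta),\tau,(\eta\tau)^{-O(1/\eta^2)})$-splitter.

For a set with $k>4$ cells, color the $t$-th cut above the bottom by one plus the exponent of 2 in $t$. Lemma 2 reduces this set to one with $2+\lfloor\log_2k\rfloor<k$ cells. Starting from $L$-colored sets, we reach at most four cells after $O(\ell)$ applications.

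In the first application take $\tau=\eta$, a small constant multiple of $\epsilon$. Each further application divides $\eta$ by a constant, and replaces $\log(1/\tau)$ by at most $3\log(1/\tau)+O(1/\eta)$. Throughout, $1/\eta$ and $\log(1/\tau)$ are therefore at most $2^{O(\ell)}/\epsilon$. Each application multiplies the bound on $\log R$ by at most $(2^\ell/\epsilon)^{O(1)}$, which gives the stated size. □

### Proof of Lemma 4

A new certificate is true for the chain used in step 1(b). Its members at old cuts therefore lie in the hulls of old members, and satisfy all the relevant old tests. There are no old tests at $s$. Its own tests are satisfied by all the relevant members, old and new. So insertions preserve $\kappa=1$, and deletions clearly do.

The same observation shows that $K_c$ can only shrink after the insertion that created $c$. Hence (2) continues to hold for maps that were already chosen.

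Choose the new maps one at a time. By bilinearity, it is enough to check (2) on the stored members. There are at most $nR$ members and $nR$ labels in use, so a new map must avoid $O((nR)^3)$ events of the form (1), with $t=\epsilon/(2R^4)$. Since $R\le n$, a Gaussian map on the span of the members avoids them all with positive probability for some $d=O(R^8\epsilon^{-2}\log n)$. The wrapper selects a suitable map by any fixed rule. □

### Proof of Theorem 2

Call a nonempty family of partial maps from $\mathbb R^{d+1}$ to $\mathbb R^d$ an *$(n,d)$-system* if:

- every map has at most $n$ points in its domain and satisfies the two inequalities of the theorem;
- the family is closed under restriction;
- a map with fewer than $n$ points can be extended, within the family, to any given point.

The reachable configurations of the wrapper form an $(n,d)$-system. We show that if $n\ge2$ and $d\ge1$, an $(n,d)$-system yields an $(n-2,d-1)$-system. There is no $(k,0)$-system with $k\ge2$, so this proves that $n\le2d+1$.

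We may enlarge the system so that it is closed under isometries of the domain, isometries of the range, and simultaneous dilations of both. Let $\Lambda\le D$ be the supremum of $\|f(x)-f(x')\|/\|x-x'\|$ over all its maps and all pairs of points. Fix unit vectors $e\in\mathbb R^{d+1}$ and $e'\in\mathbb R^d$. For each positive integer $i$, the system contains a two-point map

$$f_i:\ \pm ie\mapsto\pm i\Lambda_ie',\qquad\Lambda-i^{-2}\le\Lambda_i\le\Lambda .$$

Let $\mathcal W_i$ consist of the maps $g$, defined on at most $n-2$ points of $e^\perp$, for which $f_i\cup g$ is in the system. Comparing $g(x)$ with the farther of the two images of $f_i$ gives

$$i\Lambda_i+|g(x)\cdot e'|\le\Lambda\sqrt{i^2+\|x\|^2}.$$

Hence

$$|g(x)\cdot e'|\le\frac1i+\frac{\Lambda\|x\|^2}{2i}. \tag{15}$$

Let $\mathcal W$ consist of the limits, along subsequences $i\to\infty$, of maps $g_i+w_i$, where the $g_i\in\mathcal W_i$ have a common domain and $w_i\in e'^\perp$. By (15), these limits take values in $e'^\perp$. They satisfy the two inequalities, and $\mathcal W$ is closed under restriction.

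To extend a limit with fewer than $n-2$ points to a new point $x\in e^\perp$, extend each $g_i$ within $\mathcal W_i$. If the domain is nonempty, the Lipschitz bound keeps $g_i(x)+w_i$ bounded. If it is empty, we can choose $w_i$ so that this holds. A further subsequence then converges. Thus $\mathcal W$ is an $(n-2,d-1)$-system. □
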